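# The convergence rate of the Power Descent for α-divergence minimisation when α < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Power Descent optimises the mixing measure of a mixture model by $\alpha$-divergence minimisation. For $\alpha<1$, Daudel and Douc proved that it converges on finite mixtures with linearly independent components, and left its rate open. Existing rates for multiplicative algorithms cover certain cases with $\alpha\in[0,1)$. We prove a non-asymptotic $O(1/N)$ bound for every $\alpha<1$ on an arbitrary parameter space, under the integrability condition already used in that work. In particular, the objective converges to its infimum without any assumption that the iterates have a limit. For $J$ components and uniform initial weights, the worst-case error has exact order $\min(1,\log J/N)$. On each fixed finite mixture, identifiable or not, the objective converges at rate $O(1/N^2)$ and the weights at rate $O(1/N)$. Both exponents are optimal.

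## 1 Introduction

Posterior densities are usually known only up to a multiplicative constant. Variational Inference replaces such a density by the closest member of a tractable family. When closeness is measured by an $\alpha$-divergence with $\alpha<1$, the approximation tends to cover the mass of the target, and increasingly so as $\alpha$ decreases [12]. Negative orders matter for importance sampling: the choice $\alpha=-1$ minimises the variance of the importance weights.

For mixture families, Daudel, Douc and Portier [9] proposed the Power Descent, a multiplicative update of the mixing measure. They obtained an $O(1/N)$ rate for $\alpha>1$. For $\alpha<1$, they showed that the limit of the iterates is optimal if it exists. Daudel and Douc [8] proved that this limit exists for finitely many linearly independent components. No rate being available, they also introduced a different algorithm, the Renyi Descent, for which they could prove one.

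Work on multiplicative algorithms gives rates in part of the range $\alpha\in[0,1)$. The most general result of this type that we know is due to Chu and Li [5]. These arguments use convexity properties that fail when $\alpha<0$. For negative orders we know of no general rate, and of no convergence proof on an infinite parameter space that does not assume a limit. After reviewing the setting in Section 2, we address both questions.

- In Section 3, we prove an $O(1/N)$ bound for the last iterate, for all $\alpha<1$ and all the learning rates and shifts allowed in [8] (Theorem 1). The parameter space is arbitrary, and no minimiser needs to exist. The main new ingredient bounds the oscillation of the iterates over a time window by the decrease of the objective over that window (Proposition 1).
- In Section 4, we consider a fixed finite mixture. We obtain rates for the weights and for the objective without linear independence (Theorem 2). We then show that the rates in both theorems are optimal (Proposition 3).

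## 2 Background

Let $(\mathsf Y,\mathcal Y,\nu)$ be a $\sigma$-finite measure space and $(\mathsf T,\mathcal T)$ a measurable space. Let $K$ be a Markov kernel from $\mathsf T$ to $\mathsf Y$ with density $k$ with respect to $\nu$. We write $\mathrm M_1(\mathsf T)$ for the set of probability measures on $\mathsf T$, and $\mu k(y)=\int\mu(\mathrm d\theta)k(\theta,y)$. The target is a measurable function $p$, typically an unnormalised posterior density.

**(A1)** The functions $k$ and $p$ are positive, and $P:=\int p\,\mathrm d\nu<\infty$.

**Problem statement.** Fix $\alpha<1$. Let $f_\alpha$ be the convex function on $(0,\infty)$ with $f_\alpha(1)=0$ and $f_\alpha'(x)=(x^{\alpha-1}-1)/(\alpha-1)$. Given an initial measure $\mu_1$, the objective and its optimal value are
$$
\Psi_\alpha(\mu)=\int f_\alpha\Big(\frac{\mu k}{p}\Big)p\,\mathrm d\nu,\qquad 
\Psi_\alpha^\star=\inf\{\Psi_\alpha(\zeta):\zeta\in \mathrm M_1(\mathsf T),\ \zeta\ll\mu_1\}.
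$$

**The Power Descent algorithm.** Fix a learning rate $\eta\in(0,1]$ and a shift $\kappa\le0$. Throughout, we set
$$
\beta=1-\alpha,\qquad s=\eta/\beta,\qquad c=(\alpha-1)\kappa\ge0 ,
$$
and, for $\mu\in \mathrm M_1(\mathsf T)$,
$$
h_\mu=\Big(\frac p{\mu k}\Big)^{\beta},\qquad G_\mu(\theta)=\int k(\theta,y)h_\mu(y)\,\nu(\mathrm dy),\qquad Z_\mu=\mu(G_\mu).
$$
The gradient of $\Psi_\alpha$, denoted by $b_{\mu,\alpha}$ in [8, 9], is $(1-G_\mu)/\beta$. With
$$
H_\mu=G_\mu+c,\qquad M_\mu=\mu(H_\mu^s)^{1/s},\qquad u_\mu=\log(H_\mu/M_\mu),
$$
the Power Descent is the recursion
$$
\mu_{n+1}=\mathcal I(\mu_n),\qquad \mathcal I(\mu)(\mathrm d\theta)=\frac{H_\mu(\theta)^s}{\mu(H_\mu^s)}\,\mu(\mathrm d\theta)=e^{su_\mu(\theta)}\mu(\mathrm d\theta).\tag{1}
$$
We use the following integrability condition.

**(A2)** There are measurable functions $\underline k,\overline k:\mathsf Y\to(0,\infty)$ such that $\underline k\le k(\theta,\cdot)\le\overline k$ for all $\theta\in\mathsf T$, and
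$$
B:=\int\overline k\,(p/\underline k)^{1-\alpha}\,\mathrm d\nu<\infty .
$$

With $\underline k=\inf_\theta k(\theta,\cdot)$ and $\overline k=\sup_\theta k(\theta,\cdot)$, this is the integrability condition of [9, Theorem 4] and [8, Theorem 2]. The first of these theorems also assumes that $\mathsf T$ is compact, that $k$ is continuous in $\theta$, and that $(\mu_n)$ converges weakly. The second assumes that there are finitely many components and that they are linearly independent. Both conclude that $\Psi_\alpha(\mu_n)\to\Psi_\alpha^\star$, without a rate. The condition $\Psi_\alpha(\mu_1)<\infty$ used below holds under their assumptions, and follows from (A1) and (A2) when $\alpha\ne0$.

**Known rates.** The general bound [9, Theorem 2] concerns updates by a factor $\Gamma(b_{\mu,\alpha}+\kappa)$ with $-\log\Gamma$ concave. For the Power Descent with $\alpha<1$, this function is strictly convex. Further monotonicity results are given in [10].

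When $(\alpha,\eta,\kappa)=(0,1,0)$, recursion (1) is the EM algorithm for mixing proportions. Its convergence is classical [7], and an $O(1/N)$ rate is known, including on spaces of measures [2]. Arimoto [1] analysed an update of the same form for channel coding exponents.

Zhao [14] proves $O(1/N)$ rates for finite-dimensional log-homogeneous objectives whose gradient is log-convex. The relevant gradient here is $G_\mu/Z_\mu$, which need not be log-convex when $\alpha<0$. Chu and Li [5, Theorem 7] use instead a two-sided bound on the Hessian. For a general finite mixture their lower and upper parameters are $0$ and $1-\alpha$, and their theorem then requires $1-\alpha\le1$. It yields an explicit $O(\log J/N)$ rate for $\alpha\in[0,1)$, $\eta=1$ and $\kappa=0$.

## 3 Convergence rate on a general parameter space

We call a constant *structural* if it depends only on $(\alpha,\eta,\kappa,\nu,p,\underline k,\overline k)$. It does not otherwise depend on $\mathsf T$ or $k$, and it does not depend on $\mu_1$.

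**Theorem 1.** *Assume (A1) and (A2). Let $\alpha<1$, $\eta\in(0,1]$ and $\kappa\le0$. There is a structural constant $C$ such that, for every $\mu_1$ with $\Psi_\alpha(\mu_1)<\infty$, the sequence (1) is well defined and has the following properties.*

*(i) For every $\zeta\in \mathrm M_1(\mathsf T)$ with $KL(\zeta\|\mu_1)<\infty$ and every $N\ge1$,*
$$
\Psi_\alpha(\mu_N)-\Psi_\alpha^\star\le C\left[\Psi_\alpha(\zeta)-\Psi_\alpha^\star+\frac{1+KL(\zeta\|\mu_1)}N\right].\tag{2}
$$

*(ii) The sequence $(\Psi_\alpha(\mu_n))$ is nonincreasing and converges to $\Psi_\alpha^\star$.*

*(iii) Suppose also that $\mathsf T$ is a compact metric space with its Borel $\sigma$-field, and that $k$ is continuous in $\theta$. Then all weak limit points of $(\mu_n)$ define the same mixture and have objective value $\Psi_\alpha^\star$. In particular, $(\mu_n)$ converges weakly if $\mu\mapsto\mu K$ is injective.*

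The proof is in Appendix B. If the infimum is attained at $\mu^\star$, the bound becomes $C(1+KL(\mu^\star\|\mu_1))/N$. This is the form of the rates known for $\alpha>1$ and for the Renyi Descent.

**Example 1.** Let $\theta_1,\dots,\theta_J\in\mathsf T$ and $\mu_1=J^{-1}\sum_j\delta_{\theta_j}$. Every $\zeta\ll\mu_1$ satisfies $KL(\zeta\|\mu_1)\le\log J$, so
$$
\Psi_\alpha(\mu_N)-\Psi_\alpha^\star\le C\,\frac{1+\log J}{N}.\tag{3}
$$
The constant does not depend on the number or on the positions of the components. The same guarantee therefore holds at each round of a scheme that alternates between optimising the weights and moving the components within $\mathsf T$.

The freedom to choose $\zeta$ makes (2) useful even when every minimiser is singular with respect to $\mu_1$.

**Example 2.** Let $\mathsf T$ be a closed ball of $\mathbb R^d$, let $\mu_1$ be uniform on $\mathsf T$, and let $k(\theta,\cdot)$ be the $\mathcal N(\theta,vI_d)$ density. Let $p$ be proportional to a finite Gaussian mixture with identity covariances. If $\alpha+(1-\alpha)v>0$, then (A2) holds and
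$$
\Psi_\alpha(\mu_N)-\inf_{\mathrm M_1(\mathsf T)}\Psi_\alpha=O(\log N/N).
$$
This follows from a smoothing argument of the kind used by Chizat [4] (see Appendix B.5).

We now describe the difficulty behind Theorem 1. One step decreases $KL(\zeta\|\mu_n)$ by $s\,\zeta(u_{\mu_n})$. Convexity of $\Psi_\alpha$ gives a lower bound on $\zeta(e^{u_{\mu_n}}-1)$, so an error of order $\zeta(u_{\mu_n}^2)$ remains. The decrease of the objective controls only $\mu_n(u_{\mu_n}^2)$, and $\mu_n$ may put very little mass where $\zeta$ lives.

We deal with this error by summation by parts. The sums of the $u_{\mu_n}$ telescope into log-densities, which the entropy controls. This is effective when the gradient varies slowly in time, and the next result supplies that property. Define the pseudometric
$$
\omega(\mu,\zeta)=\Big(\int\underline k\,\big(\sqrt{h_\mu}-\sqrt{h_\zeta}\big)^2\mathrm d\nu\Big)^{1/2},
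$$
and write $\Phi=\beta\Psi_\alpha$.

**Proposition 1.** *Under the assumptions of Theorem 1, there are structural constants $C_2\ge1$ and $\rho_2>0$ such that, whenever $m\le n$ and $\Phi(\mu_m)-\Phi(\mu_n)\le\rho_2$,*
$$
V(m,n):=\sum_{t=m}^n\omega(\mu_m,\mu_t)^2\le C_2\,(n-m)\,\big[\Phi(\mu_m)-\Phi(\mu_n)\big].\tag{4}
$$

The triangle inequality alone gives (4) with $(n-m)^2$ in place of $n-m$. We gain the missing factor by applying the summation by parts with $\zeta=\mu_m$, within an induction on the length of the window.

The constant that this method produces in (2) is large. For $\alpha\in[0,1)$, the log-convexity argument of [6, 14] can be adapted to give an explicit one, for all $\eta$ and $\kappa$ and without (A2).

**Proposition 2.** *Assume (A1). Let $\alpha\in[0,1)$, $\eta\in(0,1]$, $\kappa\le0$ and $\Psi_\alpha(\mu_1)<\infty$. If $\zeta\in \mathrm M_1(\mathsf T)$ satisfies $\zeta\le e^A\mu_1$, then for all $N\ge1$,*
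$$
\Psi_\alpha(\mu_{N+1})-\Psi_\alpha(\zeta)\le\big(P^{1-\alpha}+(\alpha-1)\kappa\big)\frac{A}{\eta N}.
$$

The proof is in Appendix B.6. In Example 1, one may take $A=\log J$.

## 4 Sharp rates in the mixture case

Let $\mathsf T=\{\theta_1,\dots,\theta_J\}$. We identify $\mathrm M_1(\mathsf T)$ with the simplex $\mathcal S_J$ of $\mathbb R^J$, and $\mu_n$ with its vector of weights $\boldsymbol\lambda_n=(\lambda_{j,n})_{1\le j\le J}$. The next result strengthens the conclusions of [8, Theorem 2] and does not assume linear independence.

**Theorem 2.** *Assume (A1) and (A2). Let $\alpha<1$, $\eta\in(0,1]$ and $\kappa\le0$. Let $\boldsymbol\lambda_1$ have positive entries and finite objective. Then there is a minimiser $\boldsymbol\lambda_\star$ of $\Psi_\alpha$ over $\mathcal S_J$ such that*
$$
\Psi_\alpha(\boldsymbol\lambda_N)-\Psi_\alpha^\star=O(N^{-2}),\qquad \|\boldsymbol\lambda_N-\boldsymbol\lambda_\star\|=O(N^{-1}).
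$$
*The support of $\boldsymbol\lambda_\star$ contains the support of every minimiser.*

The proof, in Appendix C.1, uses a Łojasiewicz inequality with exponent $3/4$ for a weighted norm of the gradient. The same exponent appears for square parametrisations in Ouyang [13], and weighted inequalities of this type are used for entropic mirror descent by Chen and So [3]. We give a direct argument, since $\Psi_\alpha$ need not be twice differentiable at the boundary of $\mathcal S_J$.

Unlike the constant in (3), the constants in Theorem 2 depend on the mixture. A single model shows that neither result can be improved.

**Proposition 3.** *Let $\alpha<1$, $\eta\in(0,1]$ and $\kappa\le0$. Take $\mathsf Y=\{-1,1\}$ with the uniform probability measure, $p=1$, and $k(\theta,y)=1+\theta y$ for $\theta\in[0,1/2]$. Then (A1) and (A2) hold with $\underline k=1/2$ and $\overline k=3/2$. Start (1) from uniform weights.*

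*(i) There is a structural constant $a_0>0$ such that, for all $J\ge2$ and $N\ge1$, some choice of distinct $\theta_1,\dots,\theta_J$ gives*
$$
\Psi_\alpha(\boldsymbol\lambda_N)-\Psi_\alpha^\star\ge a_0\min(1,\log J/N).
$$

*(ii) For $(\theta_1,\theta_2)=(0,1/2)$, the minimiser is $(1,0)$ and, as $N\to\infty$,*
$$
\lambda_{2,N}\sim\frac{4(1+c)}{\eta N},\qquad \Psi_\alpha(\boldsymbol\lambda_N)-\Psi_\alpha^\star\sim\frac{2(1+c)^2}{\eta^2N^2}.
$$

The proof is in Appendix C.2. Table 1 compares these results with the closest earlier ones.

**Table 1.** Guarantees for the Power Descent when $\alpha<1$.

| | Parameter space | Range | Guarantee |
|---|---|---|---|
| [9] | compact | $\alpha<1$ | the limit is optimal if it exists |
| [8] | finite, independent components | $\alpha<1$ | convergence, no rate |
| [5] | finite | $0\le\alpha<1$, $\eta=1$, $\kappa=0$ | $O(\log J/N)$ |
| Theorem 1 | arbitrary | $\alpha<1$ | convergence, and the bound (2) |
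| Theorem 2 | finite | $\alpha<1$ | objective $O(N^{-2})$, weights $O(N^{-1})$ |

## 5 Conclusion

Under the integrability condition of [8, 9], the Power Descent reaches the optimal value for every $\alpha<1$, with a worst-case rate of the same form as for $\alpha>1$. On a fixed finite mixture, the objective eventually converges one order faster.

Two questions remain open. For $\alpha<0$, our constant depends on the functions $\underline k$ and $\overline k$, and we do not know whether there is a bound free of them, as in Proposition 2. Our results also concern the exact recursion, and do not cover its Monte Carlo version.

## References

[1] S. Arimoto. Computation of random coding exponent functions. *IEEE Trans. Inf. Theory*, 22(6):665–671, 1976.

[2] P.-C. Aubin-Frankowski, A. Korba and F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.

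[3] H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[4] L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. arXiv:2105.08368, 2021.

[5] C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.

[6] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[7] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

[8] K. Daudel and R. Douc. Mixture weights optimisation for Alpha-Divergence Variational Inference. arXiv:2106.05114, 2021.

[9] K. Daudel, R. Douc and F. Portier. Infinite-dimensional gradient-based descent for alpha-divergence minimisation. *Ann. Statist.*, 49(4), 2021. arXiv:2005.10618.

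[10] K. Daudel, R. Douc and F. Roueff. Monotonic alpha-divergence minimisation for Variational Inference. arXiv:2103.05684.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[12] T. Minka. Divergence measures and message passing. Technical report, Microsoft Research, 2005.

[13] W. Ouyang. Variational properties and KL exponent of square-transformed polyhedral composite optimization. arXiv:2506.10110, 2025.

[14] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.

## Appendix A. Preliminary estimates

Unless stated otherwise, the assumptions of Theorem 1 are in force. In Appendices A and B, $C$ denotes a positive structural constant that may change from line to line.

Put $\overline h=(p/\underline k)^\beta$ and $B_0=\int\underline k\,(p/\overline k)^\beta\mathrm d\nu>0$. For every $\mu$,
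$$
B_0\le G_\mu\le B,\qquad B_0+c\le M_\mu\le B+c,\qquad |u_\mu|\le U:=\log(B/B_0).
$$
Hence (1) is well defined, and any two iterates have a bounded log-density with respect to each other.

Let $\Lambda(z)=\int_1^zx^{-\beta}\mathrm dx$. From the formula for $f_\alpha'$ and $\int(\zeta k-\mu k)\,\mathrm d\nu=0$, we get
$$
\Phi(\mu)-\Phi(\zeta)=\int\Big[\int_{\mu k}^{\zeta k}(p/x)^\beta\mathrm dx\Big]\mathrm d\nu=\int\mu k\;h_\mu\,\Lambda\Big(\frac{\zeta k}{\mu k}\Big)\mathrm d\nu.\tag{5}
$$
The inner integral is at most $\overline h\,|\zeta k-\mu k|$ in absolute value. Thus $\Phi$ is finite everywhere and, with $\|\mu-\zeta\|_{TV}=\sup_A|\mu(A)-\zeta(A)|$,
$$
|\Phi(\mu)-\Phi(\zeta)|\le\int\overline h\,|\zeta k-\mu k|\,\mathrm d\nu\le B\|\mu-\zeta\|_{TV}\le B.\tag{6}
$$
Computing the inner integral also gives
$$
Z_\zeta-Z_\mu=\alpha\,[\Phi(\mu)-\Phi(\zeta)].\tag{7}
$$

### A.1 Convexity

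The Bregman divergence of $\Phi$ is
$$
D(\zeta,\mu)=\Phi(\zeta)-\Phi(\mu)+\zeta(G_\mu)-Z_\mu .
$$
We write $\Phi^\star=\beta\Psi_\alpha^\star$.

**Lemma 1.** *For all $\mu,\zeta\in \mathrm M_1(\mathsf T)$,*
$$
\omega(\mu,\zeta)^2\le\int\zeta k\,\big(\sqrt{h_\mu}-\sqrt{h_\zeta}\big)^2\mathrm d\nu\le C\,D(\zeta,\mu).\tag{8}
$$
*If $\mu,\zeta\ll\mu_1$, then*
$$
\omega(\mu,\zeta)^2\le C\,[\Phi(\mu)+\Phi(\zeta)-2\Phi^\star].\tag{9}
$$

*Proof.* By (5), $D(\zeta,\mu)=\int\zeta k\,h_\zeta\,\varphi(\mu k/\zeta k)\,\mathrm d\nu$, where
$$
\varphi(z)=z^{-\beta}(1-z)+\Lambda(z).
$$
We have $\varphi(1)=0$ and $\varphi'(z)=\beta z^{-\beta-1}(z-1)$. The ratio $\varphi(z)/(z^{-\beta/2}-1)^2$ is therefore positive and continuous for $z\ne1$. It tends to $2/\beta$ at $1$ and to $1$ at $0$, and it is at least $\varphi(2)$ on $[2,\infty)$. Hence
$$
(z^{-\beta/2}-1)^2\le C\varphi(z),\qquad z>0,\tag{10}
$$
which proves (8).

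For (9), let $\xi=(\mu+\zeta)/2$. Then
$$
D(\mu,\xi)+D(\zeta,\xi)=\Phi(\mu)+\Phi(\zeta)-2\Phi(\xi)\le\Phi(\mu)+\Phi(\zeta)-2\Phi^\star .
$$
Apply (8) to both terms on the left and use the triangle inequality for $\omega$. ∎

### A.2 Decrease in one step

The next proof starts with the Jensen step of [9, Lemma 5]. Unlike the variance bound of [9, Lemma 6], the resulting estimate does not degenerate at $(\eta,\kappa)=(1,0)$.

**Lemma 2.** *For all $\mu\in \mathrm M_1(\mathsf T)$,*
$$
\mu(u_\mu^2)+\mathrm{Var}_\mu(G_\mu)+|Z_\mu+c-M_\mu|+\omega(\mu,\mathcal I(\mu))^2\le C\,[\Phi(\mu)-\Phi(\mathcal I(\mu))].
$$

*Proof.* We drop the index $\mu$ and set $w=e^{su}$, so that $\mu(w)=1$ and $H=Mw^{1/s}$. The ratio $\bar w(y)=\mathcal I(\mu)k(y)/\mu k(y)$ is the mean of $w$ under the probability measure $\mu(\mathrm d\theta)k(\theta,y)/\mu k(y)$.

The function $\Lambda$ is concave, so $\mu(\Lambda(w))\le0$. By (5) and Jensen's inequality,
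$$
\Phi(\mu)-\Phi(\mathcal I(\mu))\ge\mu(G\Lambda(w))\ge\mu(H\Lambda(w))=M\mu(w^{1/s}\Lambda(w)).
$$
Since $1/s\ge\beta$ and $\Lambda(w)$ has the sign of $w-1$,
$$
w^{1/s}\Lambda(w)\ge w^\beta\Lambda(w)=w^\beta\varphi(w)+w-1 .
$$
By (10) and $|u|\le U$, we have $u^2\le C(1-w^{\beta/2})^2\le Cw^\beta\varphi(w)$. This proves the bound on $\mu(u^2)$.

Each of the other three terms is at most $C\mu(u^2)$. Indeed, $|u|\le U$ and
$$
\mathrm{Var}_\mu(G)\le M^2\mu\big((e^u-1)^2\big),\qquad Z+c-M=M\mu\Big(e^u-1-\frac{e^{su}-1}s\Big).
$$
Moreover, $\bar w\in[e^{-sU},e^{sU}]$, so Jensen's inequality gives
$$
\omega(\mu,\mathcal I(\mu))^2\le\int\mu k\;h\,(\bar w^{-\beta/2}-1)^2\mathrm d\nu\le C\int\mu k\;h\,(\bar w-1)^2\mathrm d\nu\le C\mu\big(G(w-1)^2\big).\qquad∎
$$

### A.3 A decomposition of the gradient

For $R\ge1$, let $\mathsf Y_R=\{\overline k\le R\underline k\}$ and $\varepsilon_R=\int_{\mathsf Y\setminus \mathsf Y_R}\overline k\,\overline h\,\mathrm d\nu$. By (A2), $\varepsilon_R\to0$ as $R\to\infty$. Write
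$$
G_\mu=F_\mu+E_\mu,\qquad F_\mu(\theta)=\int_{\mathsf Y_R}k(\theta,\cdot)h_\mu\,\mathrm d\nu,\qquad 0\le E_\mu\le\varepsilon_R .
$$

**Lemma 3.** *For all $\mu,\zeta\in \mathrm M_1(\mathsf T)$, with $C$ independent of $R$,*
$$
\|F_\mu-F_\zeta\|_\infty\le2\sqrt{BR}\;\omega(\mu,\zeta),\qquad \zeta\big((E_\mu-E_\zeta)^2\big)\le C\varepsilon_RD(\zeta,\mu).
$$

*Proof.* For $A\in\mathcal Y$, the Cauchy–Schwarz inequality gives
$$
\Big(\int_Ak(\theta,\cdot)(h_\mu-h_\zeta)\,\mathrm d\nu\Big)^2\le4\Big(\int_A\overline k\,\overline h\,\mathrm d\nu\Big)\int_Ak(\theta,\cdot)\big(\sqrt{h_\mu}-\sqrt{h_\zeta}\big)^2\mathrm d\nu.\tag{11}
$$
For $A=\mathsf Y_R$, use $k\le R\underline k$. For $A=\mathsf Y\setminus \mathsf Y_R$, integrate with respect to $\zeta$ and use (8). ∎

## Appendix B. Proofs for Section 3

An index $t$ now stands for $\mu_t$, as in $\Phi_t$, $G_t$ or $u_t$. We set $\delta_t=\Phi_t-\Phi_{t+1}$, which is nonnegative by Lemma 2. Given $\zeta$, we write $\mathcal K_t=KL(\zeta\|\mu_t)$. This quantity is finite for all $t$ as soon as it is finite for one.

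### B.1 Summation by parts

**Lemma 4.** *There are structural constants $C_1\ge1$ and $\rho_1\in(0,1]$ with the following property. Let $m=t_0<\dots<t_r=n$ and $I_i=\{t_i,\dots,t_{i+1}-1\}$. Let $\zeta$ satisfy $\mathcal K_m<\infty$, and let $\Phi_-\le\min\{\Phi(\mathcal I(\zeta)),\Phi_n\}$ be a real number. Set*
$$
\Delta_t=\Phi_t-\Phi_-,\qquad\Delta_\zeta=\Phi(\zeta)-\Phi_-,\qquad\sigma=\sum_{i=0}^{r-1}\omega(\zeta,\mu_{t_i}).
$$
*If $\max(\Delta_m,\Delta_\zeta,\sigma)\le\rho_1$, then*
$$
\sum_{t=m}^{n-1}\big[\Delta_t+\omega(\zeta,\mu_t)^2\big]\le C_1\Big[\mathcal K_m+\sigma^2+\Delta_m+(n-m)\Delta_\zeta+\sum_{i=0}^{r-1}V(t_i,t_{i+1}-1)\Big].\tag{12}
$$

*Proof.* Write $D_t=D(\zeta,\mu_t)$. For $m\le t<n$, the numbers $D_t$, $\Delta_t$ and $\Delta_\zeta$ are nonnegative, and $\delta_t\le\Delta_m\le1$.

*(i) One step.* By the definition of $D$,
$$
\zeta(H_t)-M_t=D_t+\Phi_t-\Phi(\zeta)+(Z_t+c-M_t).\tag{13}
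$$
We have $\mathcal K_t-\mathcal K_{t+1}=s\,\zeta(u_t)$ and $u_t\ge(H_t-M_t)/M_t-Cu_t^2$. With $a=s/(B+c)$, identity (13) and Lemma 2 give
$$
\mathcal K_{t+1}+a(\Delta_t+D_t)\le\mathcal K_t+C\big[\Delta_\zeta+\delta_t+\zeta(u_t^2)\big].\tag{14}
$$

*(ii) The quadratic error.* For $t\in I_i$, write $H_t-M_t=x_i+z_t$, where $x_i=F_{t_i}-F_\zeta$ and
$$
z_t=(F_t-F_{t_i})+(E_t-E_\zeta)+(G_\zeta-Z_\zeta)+(Z_\zeta-Z_t)+(Z_t+c-M_t).
$$
We bound the five terms in $L^2(\zeta)$.

- The first two are controlled by Lemma 3.
- For the third, Lemma 2 gives $\mathrm{Var}_\zeta(G_\zeta)\le C\Delta_\zeta$, because $\Phi_-\le\Phi(\mathcal I(\zeta))$.
- By (7), the square of the fourth is $\alpha^2(\Delta_t-\Delta_\zeta)^2\le\alpha^2(\rho_1\Delta_t+\Delta_\zeta)$.
- By Lemma 2, the square of the fifth is at most $C\delta_t^2\le C\delta_t$.

Thus, with $C$ independent of $R$ and $\rho_1$,
$$
\zeta(z_t^2)\le C\big[R\,\omega(\mu_{t_i},\mu_t)^2+\varepsilon_RD_t+\rho_1\Delta_t+\Delta_\zeta+\delta_t\big].
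$$
The mean value theorem gives $B_0u_t^2\le u_t(H_t-M_t)=u_tx_i+u_tz_t$. Since $u_tz_t\le B_0u_t^2/2+z_t^2/(2B_0)$,
$$
\zeta(u_t^2)\le\frac2{B_0}\zeta(u_tx_i)+\frac1{B_0^2}\zeta(z_t^2).
$$
Insert these bounds in (14). Fix $R$ large enough and $\rho_1$ small enough that the terms $\varepsilon_RD_t$ and $\rho_1\Delta_t$ contribute at most $\frac a2(D_t+\Delta_t)$. These choices are structural. We obtain
$$
\mathcal K_{t+1}+\frac a2(\Delta_t+D_t)\le\mathcal K_t+C\big[\Delta_\zeta+\delta_t+\omega(\mu_{t_i},\mu_t)^2\big]+C'\zeta(u_tx_i).\tag{15}
$$
The last term may have either sign. Its coefficient $C'$ is one structural constant, the same for all $t$.

*(iii) Summation.* Let $\ell_t=\log(\mathrm d\zeta/\mathrm d\mu_t)$, so that $su_t=\ell_t-\ell_{t+1}$ holds $\zeta$-almost everywhere. By Pinsker's inequality,
$$
\zeta(\ell_t^-)\le\zeta\big((e^{-\ell_t}-1)^+\big)\le\|\mu_t-\zeta\|_{TV}\le\sqrt{\mathcal K_t/2}.
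$$
This gives the classical bound $\zeta(|\ell_t|)\le\mathcal K_t+\sqrt{2\mathcal K_t}$. Let $\mathcal K^*=\max_{0\le i\le r}\mathcal K_{t_i}<\infty$. By Lemma 3,
$$
\Big|\sum_{t\in I_i}\zeta(u_tx_i)\Big|=\frac1s\Big|\zeta\big((\ell_{t_i}-\ell_{t_{i+1}})x_i\big)\Big|\le C\,\omega(\zeta,\mu_{t_i})\big(\mathcal K^*+\sqrt{\mathcal K^*}\big).
$$
The contribution of the last term of (15), summed over any set of complete blocks, is therefore at most $C\sigma(\mathcal K^*+\sqrt{\mathcal K^*})$. After decreasing $\rho_1$, this is at most $\mathcal K^*/2+C\sigma^2$.

Let $\Xi$ be the bracket on the right of (12). Summing (15), and using $\sum_{t=m}^{n-1}\delta_t\le\Delta_m$, we get for $0\le j\le r$
$$
\mathcal K_{t_j}+\frac a2\sum_{t=m}^{t_j-1}(\Delta_t+D_t)\le C\,\Xi+\frac{\mathcal K^*}2 .
$$
Maximising over $j$ gives $\mathcal K^*\le2C\Xi$. Taking $j=r$ and using (8) then proves (12). ∎

### B.2 Proof of Proposition 1

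By Lemma 2, there is a structural $C_0\ge1$ such that $\omega(\mu_t,\mu_{t+1})^2\le C_0\delta_t$. Choose, in this order,
$$
r=\lceil18C_1\rceil,\qquad L_0=216\,C_1r^4,\qquad C_2=\max(C_0L_0,\;18C_1+6C_0),\qquad\rho_2=\frac{\rho_1^2}{24r^4C_2}.
$$
We prove (4) by induction on $L=n-m$, for all $m$ at once. Write $\delta=\Phi_m-\Phi_n\le\rho_2$.

Suppose first that $L\le L_0$. The triangle and Cauchy–Schwarz inequalities give $\omega(\mu_m,\mu_t)^2\le C_0L\delta$ for $m<t\le n$. Hence $V(m,n)\le C_0L^2\delta\le C_2L\delta$.

Now let $L>L_0$, and set $t_i=m+\lfloor iL/r\rfloor$ for $0\le i\le r$. Each block $I_i$ has between $L/(2r)$ and $2L/r$ elements. The induction hypothesis applies to every shorter window inside $[m,n]$, since $\Phi$ decreases by at most $\delta$ on it. In particular, adding the decreases over the disjoint blocks,
$$
\sum_{i=0}^{r-1}V(t_i,t_{i+1}-1)\le\frac{2L}rC_2\delta .\tag{16}
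$$
For $i\le r-2$, average the inequality
$$
\omega(\mu_{t_i},\mu_{t_{i+1}})^2\le2\omega(\mu_{t_i},\mu_t)^2+2\omega(\mu_{t_{i+1}},\mu_t)^2
$$
over $t\in I_{i+1}$. Since $t_{i+2}-t_i\le4L/r<L$, the induction hypothesis gives
$$
\omega(\mu_{t_i},\mu_{t_{i+1}})^2\le\frac{4r}L\big[V(t_i,t_{i+2})+V(t_{i+1},t_{i+2})\big]\le24C_2\delta .
$$
Consequently,
$$
\sigma:=\sum_{i=0}^{r-1}\omega(\mu_m,\mu_{t_i})\le r^2\sqrt{24C_2\delta}\le\rho_1 .
$$
We may thus apply Lemma 4 with $\zeta=\mu_m$ and $\Phi_-=\Phi_n$. Here $\mathcal K_m=0$ and $\Delta_m=\Delta_\zeta=\delta\le\rho_1$. Together with (16), it yields
$$
V(m,n-1)\le C_1\Big[24r^4C_2\delta+2L\delta+\frac{2L}rC_2\delta\Big].
$$
Finally, $\omega(\mu_m,\mu_n)^2\le2\omega(\mu_m,\mu_{n-1})^2+2C_0\delta$. Therefore
$$
V(m,n)\le3V(m,n-1)+2C_0\delta\le C_2L\delta\Big[\frac{72C_1r^4}L+\frac{6C_1+2C_0}{C_2}+\frac{6C_1}r\Big].
$$
Each term in the last bracket is at most $1/3$, which completes the induction. ∎

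### B.3 The two phases of the descent

In B.3 and B.4, $\zeta$ satisfies $\mathcal K_1<\infty$, and we set $\Delta_t=\Phi_t-\Phi^\star$ and $\Delta_\zeta=\Phi(\zeta)-\Phi^\star$. We first prove the rate once the error is below a structural threshold. We then bound the time needed to reach that threshold.

**Lemma 5.** *There is a structural $\rho_3>0$ such that, if $\Delta_m\le\rho_3$ and $N\ge m$, then*
$$
\Delta_N\le2C_1\Big[\Delta_\zeta+\frac{\mathcal K_m+2}{N+1-m}\Big].
$$

*Proof.* We may assume $\Delta_N>\Delta_\zeta$, since otherwise there is nothing to prove. Let $\vartheta=1/(4C_1C_2)$ and $t_0=m$. Let $t_{i+1}$ be the first $t\in(t_i,N]$ such that $\Delta_t<(1-\vartheta)\Delta_{t_i}$. If there is none, set $t_{i+1}=N+1$ and $r=i+1$.

For $i<r$, we have $\Delta_\zeta<\Delta_{t_i}\le(1-\vartheta)^i\rho_3$. By (9),
$$
\sigma=\sum_{i<r}\omega(\zeta,\mu_{t_i})\le\frac{C\sqrt{\rho_3}}{1-\sqrt{1-\vartheta}}.
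$$
Choose $\rho_3\le\rho_2$ so that the right-hand side is at most $\rho_1$. For $t\in I_i$ we have $\Delta_t\ge(1-\vartheta)\Delta_{t_i}\ge\Delta_{t_i}/2$. Proposition 1 then gives
$$
V(t_i,t_{i+1}-1)\le C_2|I_i|\,\vartheta\Delta_{t_i}\le\frac1{2C_1}\sum_{t\in I_i}\Delta_t .
$$
Since $\mathcal I(\zeta)\ll\mu_1$, Lemma 4 applies with $\Phi_-=\Phi^\star$ and $n=N+1$. The last sum in (12) is absorbed by the left-hand side, so
$$
\frac12\sum_{t=m}^N\Delta_t\le C_1\big[\mathcal K_m+2+(N+1-m)\Delta_\zeta\big].
$$
The result follows because $(\Delta_t)$ is nonincreasing. ∎

**Lemma 6.** *There is a structural $C_3$ such that, if $\Delta_\zeta\le\rho_3/2$, then $\Delta_m\le\rho_3$ for some $m\le C_3(1+\mathcal K_1)$.*

*Proof.* Let $\gamma=\rho_3/(4(B+c))$, and fix an integer $Q\ge2$ such that $s[(Q-1)\gamma/2-U]\ge1$. Let $\tau\in(0,\rho_2]$ be a structural constant, chosen below.

Consider the times $n_i=Q^i\lceil1+\mathcal K_1\rceil$ for $i\ge0$. By (6), the total decrease of $\Phi$ is at most $B$. Hence $\Phi_{n_i}-\Phi_{n_{i+1}}\le\tau$ for some $i\le B/\tau$. Set $m=n_i$ and $n=Qm$. Then $m\le2Q^{B/\tau}(1+\mathcal K_1)$, and it remains to prove that $\Delta_m\le\rho_3$.

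For $m\le t<n$, identity (7) and Lemma 2 give $|M_t-M_m|\le C\tau$. By Lemma 3, for every $R\ge1$,
$$
\|u_t-u_m\|_\infty\le\frac{\|G_t-G_m\|_\infty+|M_t-M_m|}{B_0}\le C\big[\sqrt R\,\omega(\mu_m,\mu_t)+\varepsilon_R+\tau\big],
$$
with $C$ independent of $R$ and $\tau$. Proposition 1 and the Cauchy–Schwarz inequality yield
$$
\frac1{n-m}\sum_{t=m}^{n-1}\|u_t-u_m\|_\infty\le C\big[\sqrt{RC_2\tau}+\varepsilon_R+\tau\big]\le\frac\gamma2,\tag{17}
$$
provided that we choose $R$ large and then $\tau$ small. We also take $\tau$ small enough that Lemma 2 gives $|Z_m+c-M_m|\le\rho_3/4$.

Suppose that $\Delta_m>\rho_3$. Then (13) gives $\zeta(H_m)-M_m\ge\rho_3/4$. Since $H_m-M_m\le(B+c)u_m^+$, we deduce that $\zeta(u_m^+)\ge\gamma$.

Let $W=\log(\mathrm d\mu_n/\mathrm d\mu_1)=s\sum_{t<n}u_t$. By (17) and $|u_t|\le U$,
$$
W^+\ge s\big[(n-m)(u_m^+-\gamma/2)-mU\big].
$$
Hence
$$
\zeta(W^+)\ge sm\big[(Q-1)\gamma/2-U\big]\ge m\ge1+\mathcal K_1 .
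$$
On the other hand, the entropy inequality $\zeta(g)\le KL(\zeta\|\mu_1)+\log\mu_1(e^g)$ holds for every bounded $g$. Since $\mu_1(e^{W^+})\le1+\mu_1(e^W)=2$, it gives $\zeta(W^+)\le\mathcal K_1+\log2$. This is a contradiction. ∎

### B.4 Proof of Theorem 1

(i) By (6), $\Delta_N\le B$. If $\Delta_\zeta>\rho_3/2$, then $\Delta_N\le(2B/\rho_3)\Delta_\zeta$. Otherwise, take $m$ as in Lemma 6.

If $N<2m$, then $\Delta_N\le2BC_3(1+\mathcal K_1)/N$. If $N\ge2m$, apply Lemma 5, noting that $N+1-m\ge N/2$ and
$$
\mathcal K_m\le\mathcal K_1+sUm\le C(1+\mathcal K_1).
$$
In all cases, $\Delta_N\le C[\Delta_\zeta+(1+\mathcal K_1)/N]$. Dividing by $\beta$ gives (2).

(ii) Monotonicity follows from Lemma 2. By (i), $\lim_N\Delta_N\le C\Delta_\zeta$ for every $\zeta$ with a bounded density with respect to $\mu_1$. Such measures are dense in total variation among the probability measures dominated by $\mu_1$. By (6), the infimum of $\Delta_\zeta$ over them is $0$.

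(iii) If a subsequence of $(\mu_n)$ converges weakly to $\bar\mu$, then $\mu_nk\to\bar\mu k$ pointwise along it. By (6) and dominated convergence, $\Phi_n\to\Phi(\bar\mu)$ and $\omega(\mu_n,\bar\mu)\to0$ along this subsequence. Thus $\Phi(\bar\mu)=\Phi^\star$.

By (9) and (ii), the whole sequence is Cauchy for $\omega$. Any two limit points are therefore at $\omega$-distance zero, so their mixture densities agree $\nu$-almost everywhere. The last assertion follows from the weak compactness of $\mathrm M_1(\mathsf T)$. ∎

### B.5 Details for Example 2

Take for $\underline k$ and $\overline k$ the infimum and supremum of $k(\theta,\cdot)$ over $\mathsf T$. Both have the form $\exp(-\|y\|^2/(2v)+O(1+\|y\|))$, and $\sup_\theta\|\nabla_\theta k(\theta,y)\|$ is bounded by a function of this form. The products of $\overline h$ with $\overline k$ and with $\sup_\theta\|\nabla_\theta k\|$ are thus at most
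$$
\exp\Big(-\frac12\Big(\frac\alpha v+\beta\Big)\|y\|^2+O(1+\|y\|)\Big),
$$
which is integrable. In particular, (A2) holds.

Given $\mu\in \mathrm M_1(\mathsf T)$, let $\zeta_N$ be the law of $(1-1/N)\theta+\theta'/N$, where $\theta\sim\mu$ and $\theta'\sim\mu_1$ are independent. Then $\zeta_N\le N^d\mu_1$, so $KL(\zeta_N\|\mu_1)\le d\log N$. By (6),
$$
|\Phi(\zeta_N)-\Phi(\mu)|\le\frac{\operatorname{diam}\mathsf T}N\int\overline h\,\sup_\theta\|\nabla_\theta k\|\,\mathrm d\nu ,
$$
uniformly in $\mu$. Hence $\Psi_\alpha^\star=\inf_{\mathrm M_1(\mathsf T)}\Psi_\alpha$. Apply (2) to $\zeta_N$ and take the infimum over $\mu$. ∎

### B.6 Proof of Proposition 2

Here (A2) is not assumed, and $\beta\in(0,1]$. Jensen's inequality gives $G_\mu^{1/\beta}\le\int k(\cdot,y)\,p(y)/\mu k(y)\,\nu(\mathrm dy)$. Hence $\mu(G_\mu^{1/\beta})\le P$ and $Z_\mu\le P^\beta$. As $s\le1/\beta$, the iterates are well defined.

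By [9, Theorem 1], under (A1) each well-defined step with $\eta\in(0,1]$ and $c\ge0$ does not increase a finite value of $\Psi_\alpha$. Identity (7) still holds, directly from the definition of $f_\alpha$. Thus $(Z_t)$ is nondecreasing.

With $w=e^{su_t}$, Jensen's inequality gives, as in Lemma 2,
$$
Z_{t+1}+c\ge\mu_t(G_tw^\alpha)+c\ge\mu_t(H_tw^\alpha)=M_t\,\mu_t(w^{1/s+\alpha})\ge M_t ,
$$
where we used $\mu_t(w^\alpha)\le1$ and $1/s+\alpha\ge1$. So $M_t\le Z+c$ for $t\le N$, where $Z:=Z_{N+1}$.

Set $x=A/(sN)$. We must show that $\Phi_{N+1}-\Phi(\zeta)\le(P^\beta+c)x$, and we may assume that $\Phi(\zeta)<\infty$. If $sN<1$, the inequality $\mu_1k\ge e^{-A}\zeta k$ gives $\Phi_1-\Phi(\zeta)\le Z_\zeta A\le P^\beta x$, which suffices.

Suppose that $sN\ge1$. Let $\tilde q=\prod_{t\le N}(\mu_tk)^{1/N}$ and $X=\int\zeta k\,(p/\tilde q)^\beta\mathrm d\nu$. Hölder's and Jensen's inequalities give
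$$
X+c\le\zeta\Big(\prod_{t\le N}H_t^{1/N}\Big)\le(Z+c)\,\zeta\Big(\Big(\frac{\mathrm d\mu_{N+1}}{\mathrm d\mu_1}\Big)^{1/(sN)}\Big)\le(Z+c)e^x .
$$

If $\alpha\in(0,1)$, Hölder's inequality yields $Z_\zeta\le X^\alpha(\int\tilde q^\alpha p^\beta\mathrm d\nu)^\beta\le X^\alpha Z^\beta$, and then
$$
Z_\zeta+c\le(X+c)^\alpha(Z+c)^\beta\le(Z+c)e^{\alpha x}.
$$
Thus $Z_\zeta-Z\le\alpha x(Z_\zeta+c)$, and (7) gives the result.

If $\alpha=0$, then $Z=P$. By monotonicity, Jensen's inequality and Bernoulli's inequality,
$$
\Phi_{N+1}-\Phi(\zeta)\le\int p\log\frac{\zeta k}{\tilde q}\,\mathrm d\nu\le P\log\frac XP\le P\log\Big(1+\frac{P+c}P(e^x-1)\Big)\le(P+c)x.\qquad∎
$$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

In this proof, constants may depend on the mixture and on $\boldsymbol\lambda_1$. Let $\mathcal O$ be the nonempty compact convex set of minimisers, and let $S$ be the union of their supports. Fix $\boldsymbol\lambda^\circ\in\mathcal O$ with support $S$.

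By Theorem 1, $\Delta_n=\Phi_n-\Phi^\star\to0$. If $\Delta_n=0$ for some $n$, then Lemma 2 shows that the sequence is constant from then on. Its value has full support, and the theorem holds. We therefore assume that $\Delta_n>0$ for all $n$.

*(i) An error bound.* By the mean value theorem, for $\boldsymbol\lambda\in\mathcal S_J$ and $v=\boldsymbol\lambda-\boldsymbol\lambda^\circ$,
$$
\omega(\boldsymbol\lambda,\boldsymbol\lambda^\circ)^2\ge\frac{\beta^2}4\int\underline k\,p^\beta\,\overline k^{\,-\beta-2}\Big(\sum_jv_jk(\theta_j,\cdot)\Big)^2\mathrm d\nu .
$$
The right-hand side is a finite quadratic form in $v\in\mathbb R^J$, with kernel
$$
\mathcal N=\Big\{v:\ \sum_jv_jk(\theta_j,\cdot)=0\ \ \nu\text{-a.e.}\Big\}.
$$
By (9), $\operatorname{dist}(\boldsymbol\lambda-\boldsymbol\lambda^\circ,\mathcal N)^2\le C(\Phi(\boldsymbol\lambda)-\Phi^\star)$. In particular, $\mathcal O=\mathcal S_J\cap(\boldsymbol\lambda^\circ+\mathcal N)$.

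For $I\subset\{1,\dots,J\}$, let $\mathcal O_I$ be the set of minimisers that vanish on $I$. Hoffman's theorem [11] states that the distance to the solution set of a feasible finite linear system is at most a constant times the violation of its constraints. Hence, whenever $\mathcal O_I\ne\emptyset$,
$$
\operatorname{dist}(\boldsymbol\lambda_n,\mathcal O_I)\le C\Big(\sqrt{\Delta_n}+\sum_{j\in I}\lambda_{j,n}\Big).\tag{18}
$$
One constant serves for all such $I$, as there are finitely many.

*(ii) Rate for the objective.* Let $I(n)=\{j:\lambda_{j,n}\le\sqrt{\Delta_n}\}$. If $I(n)=I$ for infinitely many $n$, a limit point along these times belongs to $\mathcal O_I$. Hence $\mathcal O_{I(n)}\ne\emptyset$ for all large $n$.

By (18), there is then $\pi\in\mathcal O_{I(n)}$ with $\|\pi-\boldsymbol\lambda_n\|\le C\sqrt{\Delta_n}$. Splitting the sum according to whether $j\in I(n)$,
$$
\sum_j\frac{(\pi_j-\lambda_{j,n})^2}{\lambda_{j,n}}\le J\sqrt{\Delta_n}+\frac{C\Delta_n}{\sqrt{\Delta_n}}\le C\sqrt{\Delta_n}.
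$$
Using $D(\pi,\boldsymbol\lambda_n)\ge0$, the Cauchy–Schwarz inequality and Lemma 2,
$$
\Delta_n\le\sum_j(\pi_j-\lambda_{j,n})\big(G_n(\theta_j)-Z_n\big)\le C\Delta_n^{1/4}\delta_n^{1/2}.
$$
Thus $\Delta_n^{3/2}\le C\delta_n$. By convexity of $x\mapsto x^{-1/2}$,
$$
\Delta_{n+1}^{-1/2}-\Delta_n^{-1/2}\ge\frac{\delta_n}{2\Delta_n^{3/2}}\ge\frac1{2C}
$$
for all large $n$. This proves $\Delta_n=O(n^{-2})$. By (18) with $I=\emptyset$, we also have $\operatorname{dist}(\boldsymbol\lambda_n,\mathcal O)=O(1/n)$.

*(iii) The gradient on $S$.* The open sets $\{\boldsymbol\lambda:\lambda_j>\pi_j/2\text{ for all }j\in\operatorname{supp}\pi\}$, for $\pi\in\mathcal O$, cover $\mathcal O$. All minimisers have the same mixture density. Hence $\boldsymbol\lambda_nk\ge\boldsymbol\lambda^\circ k/2$ almost everywhere for large $n$.

First-order optimality at $\boldsymbol\lambda^\circ$ gives $\boldsymbol\lambda_n(G_{\boldsymbol\lambda^\circ})\le Z_{\boldsymbol\lambda^\circ}$, that is, $D(\boldsymbol\lambda_n,\boldsymbol\lambda^\circ)\le\Delta_n$. By (11) with $A=\mathsf Y$, followed by (8),
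$$
\boldsymbol\lambda^\circ\big((G_n-G_{\boldsymbol\lambda^\circ})^2\big)\le8B\int\boldsymbol\lambda_nk\,\big(\sqrt{h_n}-\sqrt{h_{\boldsymbol\lambda^\circ}}\big)^2\mathrm d\nu\le C\Delta_n .
$$
Lemma 2 applied at $\boldsymbol\lambda^\circ$ shows that $G_{\boldsymbol\lambda^\circ}=Z_{\boldsymbol\lambda^\circ}$ on $S$. By (7) and Lemma 2, $|Z_{\boldsymbol\lambda^\circ}+c-M_n|\le C\Delta_n$. Hence
$$
u_n(\theta_j)=O\big(\sqrt{\Delta_n}\big)=O(1/n),\qquad j\in S.\tag{19}
$$

*(iv) Rate for the weights.* Let $v\in\mathcal N$ be supported in $S$. Then $\sum_jv_j=0$ and $\sum_jv_jG_n(\theta_j)=0$, so $\sum_jv_j(e^{u_n(\theta_j)}-1)=0$. By (19),
$$
\Big|\sum_jv_ju_n(\theta_j)\Big|\le C\|v\|/n^2 .
$$
It follows from (1) that $L_n(v):=\sum_{j\in S}v_j\log\lambda_{j,n}$ has a finite limit $L(v)$, and that
$$
|L_n(v)-L(v)|\le C\|v\|/n .\tag{20}
$$

Let $\boldsymbol\lambda_\star\in\mathcal O$ be any limit point of $(\boldsymbol\lambda_n)$, and take $v=\boldsymbol\lambda^\circ-\boldsymbol\lambda_\star$. We have $v_j>0$ at each $j\in S$ where $\boldsymbol\lambda_\star$ vanishes. If there were such an index, $L_n(v)$ would tend to $-\infty$ along a subsequence, contradicting (20). So every limit point has support $S$, and $\inf_n\min_{j\in S}\lambda_{j,n}>0$.

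Fix one limit point $\boldsymbol\lambda_\star$. Then $L(v)=\sum_{j\in S}v_j\log\lambda_{j,\star}$ for every $v\in\mathcal N$ supported in $S$. Let $\pi_n$ be the point of $\mathcal O$ nearest to $\boldsymbol\lambda_n$, so that $\|\pi_n-\boldsymbol\lambda_n\|=O(1/n)$, and take $v=\pi_n-\boldsymbol\lambda_\star$. For $x,x'\in(0,1]$ we have $(x-x')^2\le(x-x')(\log x-\log x')$. For large $n$, it follows that
$$
\|v\|^2\le\sum_{j\in S}v_j\log\frac{\pi_{j,n}}{\lambda_{j,\star}}=\sum_{j\in S}v_j\log\frac{\pi_{j,n}}{\lambda_{j,n}}+L_n(v)-L(v)\le\frac{C\|v\|}n .
$$
Hence $\|\boldsymbol\lambda_n-\boldsymbol\lambda_\star\|\le\|\boldsymbol\lambda_n-\pi_n\|+\|v\|=O(1/n)$. ∎

### C.2 Proof of Proposition 3

If $\mu$ has mean $x\in[0,1/2]$, then $\mu k(y)=1+xy$ and
$$
\Psi_\alpha(\mu)=\tfrac12\big[f_\alpha(1+x)+f_\alpha(1-x)\big].
$$
Since $f_\alpha''(z)=z^{\alpha-2}$, this is at least $x^2/C$, and it is equivalent to $x^2/2$ as $x\to0$. Moreover, $G_\mu(\theta)=g_0(x)-\theta g_1(x)$, where
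$$
g_0(x)=\frac{(1-x)^{-\beta}+(1+x)^{-\beta}}2=1+O(x^2),\qquad g_1(x)=\frac{(1-x)^{-\beta}-(1+x)^{-\beta}}2=\beta x+O(x^3).
$$
In both parts below, $\theta_1=0$, so that $\Psi_\alpha^\star=0$.

(i) Let $\epsilon\in(0,1/2]$, and take distinct $\theta_2,\dots,\theta_J$ in $[\epsilon/2,\epsilon]$. The function $H_t$ is nonincreasing in $\theta$, so $M_t\ge H_t(\epsilon)$. The mean of $\mu_t$ is at most $\epsilon$. Hence, for a structural constant $C_4$,
$$
su_t(0)\le s\log\frac{H_t(0)}{H_t(\epsilon)}\le C_4\epsilon^2 .
$$
Choose $\epsilon^2=\min\{1/4,\ \log J/(2C_4N)\}$. Then
$$
\lambda_{1,N}\le J^{-1}e^{C_4N\epsilon^2}\le J^{-1/2}\le2^{-1/2}.
$$
The mean of $\mu_N$ is therefore at least $(1-2^{-1/2})\epsilon/2\ge\epsilon/8$. This gives $\Psi_\alpha(\boldsymbol\lambda_N)\ge\epsilon^2/(64C)$, as required.

(ii) Let $o_n=\lambda_{2,n}/\lambda_{1,n}$, which tends to $0$ by Theorem 1. The mean of $\mu_n$ is $x_n=o_n/2+O(o_n^2)$, and
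$$
\frac{o_{n+1}}{o_n}=\Big(1-\frac{g_1(x_n)}{2(g_0(x_n)+c)}\Big)^s=1-\frac{\eta\,o_n}{4(1+c)}+O(o_n^2).
$$
Thus $1/o_{n+1}-1/o_n\to\eta/(4(1+c))$, so $\lambda_{2,n}\sim o_n\sim4(1+c)/(\eta n)$. Finally, $\Psi_\alpha(\boldsymbol\lambda_n)\sim x_n^2/2=\lambda_{2,n}^2/8$. ∎
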